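\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\Tab}{\mathit{Tab}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\Flag}{\mathit{Flag}}

\begin{document}
\title{Prioritized Repairing under Denial Constraints Has No Dichotomy and
  an Undecidable Tractability Frontier, Unless P${}={}$NP}
\author{Claude}
\date{Autonomous unpublished manuscript}
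\maketitle

\begin{abstract}
  Under denial constraints, consistent answers to ground queries can be
  computed in polynomial time. The problem can become coNP-hard when a
  priority on facts selects preferred repairs, and one would like to know
  for which constraints this happens. Assuming $\mathrm{P}\neq\mathrm{NP}$,
  we show that there is neither a dichotomy nor a decidable criterion. For
  each of the families of Pareto-, globally-, and completion-optimal
  repairs, we construct constraints under which answering a single negated
  fact is in coNP but is neither in PTIME nor coNP-hard, and we prove that
  tractability is undecidable. The constraints are keys and
  inequality-free denial constraints with constants and at most three
  atoms. The same conclusions hold for the uniqueness of the
  Pareto-optimal repair and, with two-atom denial constraints, for
  globally-optimal repair checking. Thus the known dichotomies for these
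  two problems under functional dependencies do not extend to denial
  constraints. The results follow from a simulation of satisfiability on
  hereditary classes of 3CNF formulas.
\end{abstract}

\section{Introduction}
A \emph{consistent answer} to a query over an inconsistent database is one
on which all repairs of the database agree~\cite{ABC99}. For ground
queries and denial constraints the complexity of this notion is uniform:
every such query can be answered in polynomial time under every fixed set
of constraints~\cite{CM05}.

Staworko, Chomicki, and Marcinkowski~\cite{SCM12} added to the input a
\emph{priority} among conflicting facts, and used it to define the
Pareto-, globally-, and completion-optimal repairs. They asked how far the
priority moves the tractability frontier. For all three families they
showed that one functional dependency (FD) per relation keeps ground
queries tractable, while two FDs can make them coNP-hard. The following
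example shows where the additional power comes from.

\begin{example}\label{ex:intro}
  Let $\mathit{Name}$ be the key of
  $\mathit{Works}(\mathit{Name},\mathit{Dept})$, and consider the denial
  constraints
  \[
  \forall x,y.\ \neg[\mathit{Works}(x,y)\land\mathit{Vacant}(y)],\qquad
  \forall y.\ \neg[\mathit{Vacant}(y)\land\mathit{Status}(\mathit{full})].
  \]
  Take the instance with the facts
  \begin{gather*}
    \mathit{Works}(\mathit{Ann},\mathit{IT}),\quad
    \mathit{Works}(\mathit{Ann},\mathit{PR}),\\
    \mathit{Vacant}(\mathit{IT}),\quad \mathit{Vacant}(\mathit{PR}),\quad
    \mathit{Status}(\mathit{full}).
  \end{gather*}
  Two of its repairs contain $\mathit{Status}(\mathit{full})$. Suppose now
  that both vacancy reports have priority over the status report. A
  preferred repair can keep the status report only if it contradicts
  \emph{every} vacancy with \emph{some} fact of $\mathit{Works}$, and here
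  this is impossible. The priority has turned each vacancy into a clause
  that the repair must satisfy.
\end{example}

Later work located the frontier exactly for two problems under FDs. Fagin,
Kimelfeld, and Kolaitis~\cite{FKK15} proved that globally-optimal repair
checking is either in PTIME or coNP-complete. Kimelfeld, Livshits, and
Peterfreund~\cite{KLP17} proved the same for deciding whether the
Pareto-optimal repair is unique. In both cases a simple test on the
constraints tells the two sides apart. The natural goal is to obtain such
classifications for the class of denial constraints, for which the
framework was designed, and above all to obtain one for query answering.

We show that this goal cannot be reached unless $\mathrm{P}=\mathrm{NP}$.
Call a polynomial-time class of 3CNF formulas \emph{hereditary} if it is
closed under passing to sets of subclauses. Our results are the following.
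\begin{itemize}
\item For every hereditary class, satisfiability on the class is
  polynomial-time Turing equivalent to the preferred consistent answering
  of one negated fact under a fixed set of constraints. This holds for
  Pareto-optimal and for globally-optimal repairs. For completion-optimal
  repairs we obtain the same lower bound and a slightly weaker upper
  bound. We use only keys and inequality-free denial constraints with
  constants and at most three atoms (Theorem~\ref{thm:main}).
\item If $\mathrm{P}\neq\mathrm{NP}$, then for each of the three families
  some of these problems are neither in PTIME nor coNP-hard, and the
  tractable cases are not even recursively enumerable. Under the
  Exponential Time Hypothesis, every running time $2^{\Theta(\log^k n)}$
  with an integer $k\geq2$ occurs (Theorem~\ref{thm:frontier}).
\item The conclusions of the previous item also hold for the two problems
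  classified in~\cite{FKK15,KLP17}. For globally-optimal repair checking
  they hold already for constraints with two atoms, whose conflicts form a
  graph as they do for FDs.
\item If $\mathrm{P}\neq\mathrm{NP}$, there is one fixed set of denial
  constraints for which it is undecidable whether a given ground query is
  tractable over Pareto- or globally-optimal repairs
  (Theorem~\ref{thm:fixed}).
\end{itemize}

A dichotomy is usually refuted by encoding an arbitrary language and
letting the formalism reject malformed inputs. Here nothing can reject a
malformed input. The query inspects one fact, and the instance may violate
the constraints, contain any fragment of an encoding, and carry any
priority. In fact, under a standard assumption some coNP problems are not
equivalent to any query over Pareto-optimal repairs
(Section~\ref{sec:limit}). The main task is therefore to prove
\emph{upper} bounds that hold on all instances.

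Our solution is to join each clause to each of its variables by a
\emph{wire}, a chain of implications that is also the run of a machine.
The run reads a whole formula, verifies that it belongs to the class, and
only then arrives at the variable. A key forces all wires to read the same
formula. A damaged wire connects nothing, so the difficult part of every
instance is a piece of one verified formula.

Section~\ref{sec:prelim} recalls the framework. Section~\ref{sec:sim}
states the main theorem and builds the wires.
Sections~\ref{sec:pareto}, \ref{sec:global}, and~\ref{sec:completion}
treat the three families of repairs, and Section~\ref{sec:frontier} draws
the consequences. Related work is discussed in Section~\ref{sec:related},
and open questions in Section~\ref{sec:future}.

\section{Preliminaries}\label{sec:prelim}
We follow~\cite{SCM12}. An \emph{instance} is a finite set of facts over an
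infinite domain of uninterpreted constants, which are represented by
strings. Order comparisons are not needed in our constructions.

\subsection{Constraints and repairs}
A \emph{denial constraint with $n$ atoms} is a sentence
\[
\forall\bar x.\ \neg[R_1(\bar x_1)\land\dots\land R_n(\bar x_n)\land\beta(\bar x)],
\]
where $\beta$ is a quantifier-free condition that compares variables and
constants. It is \emph{inequality-free} if $\beta$ is a conjunction of
equalities. A \emph{key} is an FD whose right-hand side consists of all
attributes; its left-hand side may be empty. A \emph{conflict} is the set
of facts matched by the atoms in a violation of a constraint, and two
facts are \emph{neighbors} if some conflict contains both. A \emph{repair}
of $I$ is a maximal subset of $I$ that contains no conflict.

\subsection{Preferred repairs}
A \emph{priority} $\succ$ is an acyclic relation on $I$ that relates
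neighbors only. If $y\succ x$, we say that $y$ \emph{dominates} $x$. An
\emph{improvement} of a repair $S$ is a consistent $J\subseteq I$, other
than $S$, such that each fact of $S\setminus J$ is dominated by a fact of
$J\setminus S$. The repair $S$ is
\begin{itemize}
\itemsep0pt
\item \emph{globally optimal} ($\cG$) if it has no improvement;
\item \emph{Pareto optimal} ($\cP$) if it has no improvement $J$ in which
  one fact of $J\setminus S$ dominates all of $S\setminus J$;
\item \emph{completion optimal} ($\cC$) if it is globally optimal for some
  priority that extends $\succ$ and compares all pairs of distinct
  neighbors.
\end{itemize}
Given a consistent $S\subseteq I$, we call $y\in I\setminus S$
\emph{blocked} if $S\cup\{y\}$ contains a conflict in which $y$ dominates
no fact.

\begin{proposition}[\cite{SCM12}]\label{prop:known}
  \begin{enumerate}
  \itemsep0pt
  \item[(i)] Completion-optimal repairs exist and are globally optimal.
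    Globally-optimal repairs are Pareto optimal.
  \item[(ii)] A consistent $S\subseteq I$ is a Pareto-optimal repair if and
    only if every fact of $I\setminus S$ is blocked.
  \item[(iii)] The completion-optimal repairs are exactly the results of
    the following procedure. Order $I$ so that $y$ precedes $x$ whenever
    $y\succ x$, and accept each fact in turn if it is consistent with the
    facts accepted before it.
  \end{enumerate}
\end{proposition}

\subsection{Decision problems}
The set of constraints $F$ and the query $Q$ are fixed, while $I$ and
$\succ$ belong to the input. For $\mathcal X\in\{\cP,\cG,\cC\}$, the
problem $\cD^{\mathcal X}_{F,Q}$ asks whether $Q$ holds in all
$\mathcal X$-optimal repairs. The problem $\cB^\cG_F$ asks whether a given
set is a globally-optimal repair, and $\cU^\cP_F$ asks whether there is
exactly one Pareto-optimal repair. A \emph{ground} query is a Boolean
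combination of facts. We write $\leq$ and $\equiv$ for polynomial-time
Turing reducibility and equivalence.

\section{Simulating hereditary classes of formulas}\label{sec:sim}
A \emph{formula} is a finite set of clauses with at most three literals
each. Its variables are binary strings. We write $x^+$ for $x$ and $x^-$
for $\neg x$. A formula is \emph{monotone} if no clause contains literals
of both signs.

\begin{definition}[Hereditary class]
  A nonempty class $\cK$ of formulas is \emph{hereditary} if it is
  decidable in polynomial time, and $\psi\in\cK$ whenever $\phi\in\cK$ and
  every clause of $\psi$ is a subset of a clause of $\phi$.

  $\SAT(\cK)$ is the set of satisfiable members of $\cK$. An input of
  $\CSP(\cK)$ consists of $\phi\in\cK$ and a list of relations over the
  domain $\{+,-,0\}$, each imposed on the variables of one clause of
  $\phi$. The question is whether some assignment satisfies all these
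  relations.
\end{definition}

Both problems are in NP, and $\SAT(\cK)\leq\CSP(\cK)$.

\begin{theorem}\label{thm:main}
  From a polynomial-time program deciding a hereditary class $\cK$ one can
  compute a fact $q$ and sets of denial constraints $F_\cP$, $F_\cG$,
  $F_\cC$, $F_\cB$ such that:
  \begin{enumerate}
  \itemsep0pt
  \item[(i)] $\cD^\cP_{F_\cP,\neg q}\equiv\cU^\cP_{F_\cP}\equiv\SAT(\cK)$,
    and $\cD^\cP_{F_\cP,Q}\leq\SAT(\cK)$ for every ground query $Q$;
  \item[(ii)] $\cD^\cG_{F_\cG,\neg q}\equiv\SAT(\cK)$;
  \item[(iii)] $\SAT(\cK)\leq\cD^\cC_{F_\cC,\neg q}\leq\CSP(\cK)$;
  \item[(iv)] $\cB^\cG_{F_\cB}\equiv\SAT(\cK)$, provided that all formulas
    of $\cK$ are monotone.
  \end{enumerate}
  The first three sets consist of at most one key per relation and of
  inequality-free constraints with at most three atoms. The constraints of
  $F_\cB$ have two atoms. All the database problems above are in coNP, and
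  the lower bounds are many-one reductions from the set of unsatisfiable
  members of $\cK$.
\end{theorem}

The proof occupies this section and the next three. We fix $\cK$.

\subsection{Machines with a shared table}
A fact holds only a bounded number of constants. We therefore use
two-stack machines in which each stack is represented by one constant, and
every step looks up one entry of a table.

An \emph{entry} is a tuple $[k_1,k_2,k_3\mapsto v_1,v_2]$ of constants,
with \emph{key} $\bar k$ and \emph{value} $\bar v$. A \emph{table} is a set
of entries with distinct keys. A \emph{configuration} is a tuple
$(s,a,l,r,t)$ of constants, consisting of a state $s$, a \emph{tag} $a$,
the names $l$ and $r$ of the left and right stacks, and a scratch
constant $t$. A \emph{transition} is a triple $e=(c,\tau,c')$ of two
configurations and an entry $\tau$, called its \emph{label}.

Each state $s$ of a machine carries at most one instruction. The
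instructions yield the transitions below. Here $\bot$ is a fixed constant,
$a,l,r,x$ range over all constants, and $\gamma$ is a symbol of a finite
alphabet.
\begin{align*}
  \text{push }\gamma:\quad&(s,a,l,r,\bot)
    \xrightarrow{[\mathsf{push},\gamma,l\,\mapsto\,x,\bot]}(\hat s,a,x,r,l),\\
  &(\hat s,a,x,r,l)
    \xrightarrow{[\mathsf{pop},\bot,x\,\mapsto\,\gamma,l]}(s',a,x,r,\bot),\\
  \text{pop}:\quad&(s,a,l,r,\bot)
    \xrightarrow{[\mathsf{pop},\bot,l\,\mapsto\,\gamma,x]}(s_\gamma,a,x,r,\bot),\\
  \text{read}_1:\quad&(s,a,l,r,\bot)
    \xrightarrow{[\mathsf{read}_1,\bot,l\,\mapsto\,\gamma,\bot]}(s_\gamma,a,l,r,\bot),\\
  \text{read}_2:\quad&(s,a,l,r,\bot)
    \xrightarrow{[\mathsf{read}_2,a,r\,\mapsto\,\gamma,\bot]}(s_\gamma,a,l,r,\bot),\\
  \text{accept}:\quad&(s,a,l,r,\bot)
    \xrightarrow{[\bot,\bot,\bot\,\mapsto\,\bot,\bot]}(\mathsf{exit},\bot,l,\bot,\bot).
\end{align*}
The instruction specifies the next state $s'$, or a next state $s_\gamma$
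for each $\gamma$, and $\hat s$ is an auxiliary copy of $s$. Push and pop
on the right stack are defined symmetrically. The targets of the last rule
are called \emph{exits}, and no transition leaves them. All transitions
that leave one configuration have labels with the same key, and each is
determined by its label. Hence:
\begin{equation}\label{eq:det}
  \text{at most one transition out of a configuration has its label in a given table.}
\end{equation}

For every sign pattern $\theta\in\{+,-\}^k$ and $1\leq j\leq k\leq3$ we
define a machine $M_{\theta,j}$. These machines share no state except
$\mathsf{exit}$, and their initial states $s_{\theta,j}$ are never
re-entered. The machine $M_{\theta,j}$ works as follows.
\begin{enumerate}
\itemsep0pt
\item It pushes a marker $\#$ on both stacks. The marker will occur only at
  the bottom of a stack, and an empty stack will never be popped.
\item It executes $\text{read}_1$ and pushes the symbol obtained on the
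  left stack, repeatedly, until it obtains an end symbol. Let $u$ be the
  word read. In the same way it reads a word $v$ onto the right stack,
  using $\text{read}_2$. It halts if a read returns $\#$.
\item Using the stacks as a tape, it checks in polynomial time that $u$
  encodes a formula $\phi\in\cK$ and that $v$ lists a clause
  $x_1^{\theta_1}\lor\dots\lor x_k^{\theta_k}$ of $\phi$. If so, it accepts
  with $\#x_j$ on the left stack. Otherwise it halts.
\end{enumerate}
The configurations $c_{\theta,j,a}=(s_{\theta,j},a,\bot,\bot,\bot)$ are
called \emph{starts}. A \emph{wire} over a table $\Theta$ is a path of
transitions, with labels in $\Theta$, from a start to an exit.

\begin{lemma}\label{lem:wires}
  \begin{enumerate}
  \itemsep0pt
  \item[(i)] Let $\Theta$ be a table over which there is a wire. There are
    a formula $\phi\in\cK$ and a partial injection $x\mapsto\langle
    x\rangle$ from its variables to exits with the following property. If
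    some of the starts $c_{\theta,1,a},\dots,c_{\theta,k,a}$ have wires
    over $\Theta$, then $\phi$ has a clause
    $x_1^{\theta_1}\lor\dots\lor x_k^{\theta_k}$ such that the wire from
    $c_{\theta,j,a}$, if it exists, ends in $\langle x_j\rangle$. The
    formula $\phi$ and the variable $x_j$ can be read off that wire.
  \item[(ii)] Given $\phi\in\cK$, one can compute in polynomial time a
    table, distinct exits $\langle x\rangle$ for the variables, distinct
    tags for the clauses, and, for every clause
    $x_1^{\theta_1}\lor\dots\lor x_k^{\theta_k}$ with tag $a$ and every
    $j$, a wire over this table from $c_{\theta,j,a}$ to $\langle
    x_j\rangle$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (i) Define a partial function $\nu$ on words. Let $\nu(\varepsilon)=\bot$,
  and let $\nu(w\gamma)=x$ if $\Theta$ contains both
  $[\mathsf{push},\gamma,\nu(w)\mapsto x,\bot]$ and
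  $[\mathsf{pop},\bot,x\mapsto\gamma,\nu(w)]$. Then a pop applied to
  $\nu(w\gamma)$ can only return $\gamma$ and $\nu(w)$. By induction, a
  wire executes its machine correctly, with each stack content $w$
  represented by $\nu(w)$.

  The constant $\nu(w\gamma)$ determines $\gamma$ and $\nu(w)$. Hence $\nu$
  is injective on words that have $\#$ in the first position and nowhere
  else. We put $\langle x\rangle=(\mathsf{exit},\bot,\nu(\#x),\bot,\bot)$.

  The symbol returned by $\text{read}_1$ depends only on the prefix of $u$
  read so far. Thus all wires read the same $u$, which encodes a formula
  $\phi\in\cK$ because they accept. Likewise, wires with the same tag read
  the same $v$. The claim now follows from step~3.

  (ii) Name all words by distinct constants, with $\bot$ for the empty
  word. Run the machines on $\phi$ and on each of its clauses, and collect
  the entries used. Each key receives only one value.
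\end{proof}

\subsection{From wires to clauses}
We define an infinite set $\Omega$ of named clauses. Its variables are all
configurations, together with three new variables $e_1,e_2,e_3$ for every
transition $e$. For a transition $e=(c,\tau,c')$ of $M_{\theta,j}$ and
$\sigma=\theta_j$, the set $\Omega$ contains
\begin{align*}
  g_1(e)&=c^{-\sigma}\lor e_1^{-\sigma},&
  g_2(e)&=e_1^{\sigma}\lor e_2^{\sigma},&
  g_3(e)&=e_2^{-\sigma}\lor e_3^{-\sigma},&
  g_4(e)&=e_3^{\sigma}\lor (c')^{\sigma}.
\end{align*}
These clauses express the implications
\begin{equation}\label{eq:chain}
  c^\sigma\to e_1^{-\sigma}\to e_2^{\sigma}\to e_3^{-\sigma}\to(c')^\sigma.
\end{equation}
For every tag $a$ and every $\theta\in\{+,-\}^k$ with $0\leq k\leq3$, the
set $\Omega$ also contains the \emph{head}
$h(\theta,a)=\bigvee_{j=1}^k c_{\theta,j,a}^{\theta_j}$.

For $\phi\in\cK$, take the table $\Theta_\phi$ and the wires given by
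Lemma~\ref{lem:wires}(ii). Let $N_\phi\subseteq\Omega$ consist of the head
$h(\theta,a)$ of each clause of $\phi$ and the four clauses of each
transition on these wires.

\begin{lemma}\label{lem:Nphi}
  $N_\phi$ is satisfiable if and only if $\phi$ is.
\end{lemma}
\begin{proof}
  If an assignment satisfies $N_\phi$, then by~\eqref{eq:chain} its values
  on the exits satisfy $\phi$. Conversely, distinct wires share only exits.
  Give the exits values that satisfy $\phi$. On each wire, give the
  configurations and the variables $e_2$ the value of the exit, and give
  the variables $e_1,e_3$ the opposite value.
\end{proof}

We now show that arbitrary fragments of $\Omega$ are not harder, as long as
their complete transitions agree on one table.

\begin{definition}[Coherent system]
  Let $N\subseteq\Omega$ be finite. A transition is \emph{live} if all four
  of its clauses are in $N$, and $N$ is \emph{coherent} if the labels of
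  the live transitions form a table. A \emph{system} over $N$ consists of
  relations over $\{+,-,0\}$: one on the variables of each $g\in N$, and
  any number of unary ones. A \emph{clausal system} over $N$ is a Boolean
  formula that consists of one subclause of each $g\in N$ and any number
  of unit clauses.
\end{definition}

\begin{lemma}\label{lem:core}
  Satisfiability of systems over coherent sets reduces to $\CSP(\cK)$.
  Satisfiability of clausal systems over coherent sets reduces to
  $\SAT(\cK)$.
\end{lemma}
\begin{proof}
  Form the graph on the variables whose edges are the clauses $g_i(e)\in
  N$, and split every exit into one copy per incident edge. A live
  transition contributes a path between its two configurations. Any other
  transition contributes only pendant or isolated paths.

  By coherence and~\eqref{eq:det}, at most one live transition leaves each
  configuration. Hence a connected component has at most one cycle and at
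  most one copy of an exit. If it has such a copy, then the live
  transitions lead to it from every configuration of the component.
  Moreover, the configurations of a component other than the exit have the
  same machine and the same tag, so at most one of them is a start.

  In each component we project away all variables except the start and the
  exit. This takes polynomial time: fix the values of these variables and
  of one variable on the cycle, and solve the remaining forest. A component
  leaves a binary relation only if it contains a wire of live transitions.
  A start now occurs only in unary relations, in the relation left by its
  component, and in the relation of its head. For each $(\theta,a)$ we
  project away the at most three starts.

  Apart from conditions on at most one variable, there remains one relation
  for each head in $N$, and it involves only the exits reached by wires
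  from the starts of that head. The variables not reached by wires occur
  in unary relations only and are tested directly. If there are wires,
  apply Lemma~\ref{lem:wires}(i) to any table containing the labels of the
  live transitions. It identifies the exits reached with distinct
  variables of one formula $\phi\in\cK$, and places the variables of each
  remaining relation within a clause of $\phi$. This is an input of
  $\CSP(\cK)$.

  For a clausal system we perform the projections by resolution. The
  binary clauses of a component are implications from~\eqref{eq:chain}, all
  with the same $\sigma$. So the component leaves only empty clauses, unit
  clauses, and possibly the implication
  $c_{\theta,j,a}^{\theta_j}\to\langle x_j\rangle^{\theta_j}$. Resolving on
  the starts then gives empty clauses, unit clauses, and subclauses of
  clauses of $\phi$. We substitute the values forced by the unit clauses.
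  Unless this already decides the question, what remains consists of
  subclauses of clauses of $\phi$, and so it belongs to $\cK$.
\end{proof}

\subsection{The constraints}
We code the variables and the clauses of $\Omega$ by tuples of length~16:
a constant that gives their kind (for a head, the pattern $\theta$),
followed by the configuration, transition, or tag, padded with $\bot$. The
schema has four relations $\Lit$, $\Tab$, $\Cl$, and $\Flag$. We identify
the literal $x^\sigma$ with the fact $\Lit(x,\sigma)$, the entry $\tau$
with $\Tab(\tau)$, and the clause $g$ with $\Cl(g)$. We put $q=\Flag(0)$
and $p=\Flag(1)$. An instance may also contain facts that code nothing. We
call them \emph{stray}.

The clauses $g_2(e)$ are called \emph{checked}, and their literals are
called \emph{labelled}. The \emph{label} of such a clause or literal is the
label of $e$. The set $F_\cC$ consists of the following constraints.
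\begin{enumerate}
\itemsep0pt
\item[(1)] The variable is a key of $\Lit$, and the key of an entry is a
  key of $\Tab$.
\item[(2)] If $g\in\Omega$ is not checked and $\ell$ is a literal of $g$,
  then $\{g,\ell\}$ is a conflict.
\item[(3)] If $g\in\Omega$ is checked, $\tau$ is its label, and $\ell$ is a
  literal of $g$, then $\{g,\ell,\tau\}$ is a conflict.
\item[(4)] The fact $q$ conflicts with every $\Cl$-fact.
\end{enumerate}
The set $F_\cG$ adds (5) to these, and $F_\cP$ adds both (5) and (6).
\begin{enumerate}
\itemsep0pt
\item[(5)] The empty set is a key of $\Cl$, i.e., any two $\Cl$-facts
  conflict.
\item[(6)] The fact $p$ conflicts with $q$, with every $\Cl$-fact, and with
  every fact $\Lit(x,+)$.
\end{enumerate}
The transitions and heads are the instances of finitely many patterns built
from variables and constants. Hence (2), (3), (4), and (6) are expressed by
finitely many inequality-free constraints with at most three atoms.

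A \emph{block} of $I$ is a maximal nonempty set of $\Lit$-facts, or of
$\Tab$-facts, with the same key. Distinct facts of a block are
\emph{mates}. We call the literals of the variables $e_1,e_2,e_3$ and the
literals of the heads \emph{private}. The following properties are
immediate from the definitions.
\begin{enumerate}
\itemsep0pt
\item[(S1)] A private literal occurs in exactly one clause of $\Omega$.
  Labelled literals are private.
\item[(S2)] A clause with a non-private literal is some $g_1(e)$ or
  $g_4(e)$, and its other literal is private and unlabelled.
\item[(S3)] A block has at most one labelled literal. The complement of a
  labelled literal is private and occurs in some $g_1(e)$ or $g_3(e)$.
\item[(S4)] Facts of different blocks are neighbors only if they are a
  labelled literal and its label.
\end{enumerate}

For $\phi\in\cK$, let $I_\phi$ consist of $q$, the clauses of $N_\phi$, both
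literals of each variable of $N_\phi$, and the entries of $\Theta_\phi$.
Its priority consists of the pairs $g\succ q$ for $g\in N_\phi$.

\begin{lemma}\label{lem:lower}
  Under each of $F_\cC$, $F_\cG$, $F_\cP$ and for each
  $\mathcal X\in\{\cP,\cG,\cC\}$, some $\mathcal X$-optimal repair of
  $I_\phi$ contains $q$ if and only if $\phi$ is satisfiable.
\end{lemma}
\begin{proof}
  Given an assignment satisfying $N_\phi$, list $\Theta_\phi$, then the true
  literals, the false literals, the clauses, and finally $q$. The procedure
  of Proposition~\ref{prop:known}(iii) rejects every clause and accepts
  $q$. Conversely, a Pareto-optimal repair containing $q$ contains no
  clause and blocks each $g\in N_\phi$. Since $g\succ q$, it contains a
  literal of $g$. So its literals satisfy $N_\phi$. The claim follows from
  Lemma~\ref{lem:Nphi} and Proposition~\ref{prop:known}(i).
\end{proof}

This proves the three lower bounds for query answering in
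Theorem~\ref{thm:main}. In all our lower bounds, an input outside $\cK$ is
treated like the empty formula, which is satisfiable.

\section{Pareto-optimal repairs}\label{sec:pareto}
From now on the instance and the priority are arbitrary.

\begin{lemma}\label{lem:pareto}
  Under $F_\cP$ and under $F_\cG$, the following problem reduces to
  $\SAT(\cK)$: given $I$, $\succ$, and $A,B\subseteq I$, is there a
  Pareto-optimal repair $S$ with $A\subseteq S$ and $B\cap S=\varnothing$?
\end{lemma}
\begin{proof}
  Let $Z$ consist of those facts of $I$ that are $\Cl$-facts, or $q$, or
  (under $F_\cP$) $p$. The other $\Flag$-facts belong to all repairs and
  are handled directly. Any two facts of $Z$ conflict, so $S$ contains at
  most one fact $z\in Z$. We guess $z$, or that there is none. If $z$ is a
  clause of $\Omega$, we call the at most three blocks of its literals and
  its label \emph{special}, and we guess the intersection of $S$ with them.

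  Call a fact $y\in Z$ other than $z$ \emph{active} if $z$ does not exist or
  $y\succ z$. The remaining facts of $Z\setminus\{z\}$ are blocked through
  their conflict with $z$. If $q$ or a stray fact is active, it cannot be
  blocked, and we discard the guess. If $p$ is active, we guess a fact
  $\Lit(x,+)$ that $p$ does not dominate and add it to $A$. There are
  polynomially many guesses, and we try all of them.

  For a fact $y$ of a block, a conflict inside $S\cup\{y\}$ is a pair of
  mates or contains $z$. Consider the requirements that $S$ is consistent,
  respects $A$ and $B$, and leaves out only blocked $\Lit$- and
  $\Tab$-facts. They therefore amount to a test on the guess and, for each
  non-special block separately, a computable list of \emph{allowed}
  contents, each of them one fact or nothing. For a special block only the
  guessed content is allowed. We discard the guess if the test fails or a
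  list is empty.

  By Proposition~\ref{prop:known}(ii) it remains to block the set $N$ of
  active clauses. The label of each checked $g\in N$ must belong to $S$ and
  must not be dominated by $g$. We discard the guess unless these labels
  are allowed, are not dominated by their clauses, and form a table. Then
  $N$ is coherent.

  Finally, $S$ must contain for each $g\in N$ a literal of $g$ that $g$ does
  not dominate. Delete from $g$ the literals that it dominates and those
  that are not allowed. If $S$ exists, its literals satisfy the resulting
  clausal system. Conversely, a satisfying assignment yields $S$: take $z$,
  the required labels, the true literals that are allowed, and any allowed
  content of every other block. Lemma~\ref{lem:core} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
  For a ground query $Q$, apply Lemma~\ref{lem:pareto} to each disjunct of
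  a disjunctive normal form of $\neg Q$. The Pareto-optimal repair is
  unique if and only if no fact belongs to one such repair and is missing
  from another, which the same lemma decides. Both problems are in coNP by
  Proposition~\ref{prop:known}(ii).

  For the lower bound on uniqueness, add $p$ to $I_\phi$ and let it dominate
  all clauses and all positive literals. Only the conflict $\{p,q\}$ can
  block $p$, so every Pareto-optimal repair contains $p$ or $q$. Exactly one
  repair contains $p$. It consists of $p$, $\Theta_\phi$, and the negative
  literals, and it is Pareto optimal because all other facts conflict with
  $p$ without dominating it. The Pareto-optimal repairs containing $q$ are
  the same as in $I_\phi$. By Lemma~\ref{lem:lower}, the Pareto-optimal
  repair is unique if and only if $\phi$ is unsatisfiable.
\end{proof}

\section{Globally-optimal repairs}\label{sec:global}
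\subsection{Consistent query answers}
A conflict of three facts permits priorities between different blocks, and
in general these produce long cyclic improvements. The unchecked clauses on
both sides of a checked clause prevent this.

\begin{lemma}\label{lem:global}
  Under $F_\cG$, every Pareto-optimal repair $S$ that contains $q$ is
  globally optimal.
\end{lemma}
\begin{proof}
  The repair $S$ has no $\Cl$-fact. Hence it has exactly one fact of each
  block, and by Proposition~\ref{prop:known}(ii) no mate dominates that
  fact. Suppose that $J$ is an improvement of $S$. Call the facts of
  $J\setminus S$ \emph{new} and those of $S\setminus J$ \emph{removed}.
  By~(5), at most one $\Cl$-fact is new.

  We claim that \emph{if an entry $\tau$ is removed, then there is a new
  clause that dominates $\tau$ or is unchecked}. By (S4), a new fact
  dominating $\tau$ is a clause or a labelled literal. In the second case
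  the mate of this literal in $S$ is removed. The mate is unlabelled by
  (S3), so by (S4) the new fact dominating it is an unchecked clause. This
  proves the claim.

  Suppose that no $\Cl$-fact is new. By the claim no entry is removed, and
  so no entry is new. Then no new fact dominates $q$ or a $\Lit$-fact of
  $S$. Thus nothing is removed, which contradicts the maximality of $S$.

  Suppose now that the $\Cl$-fact $g$ is new. Then $q$ is removed, and so
  $g\succ q$. Hence $g$ is blocked by a conflict $\{g,\ell\}$ or
  $\{g,\ell,\tau\}$ inside $S\cup\{g\}$ in which it dominates no fact. The
  literal $\ell$ is not removed: neither $g$ nor a mate dominates it, and if
  it has a label, then by (S1) this label is $\tau$, which is not new. Since
  $J$ is consistent, $g$ is checked and $\tau$ is removed. This contradicts
  the claim.
\end{proof}

Thus $\cD^\cG_{F_\cG,\neg q}=\cD^\cP_{F_\cG,\neg q}$. In particular this
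problem is in coNP, and Theorem~\ref{thm:main}(ii) follows from
Lemmas~\ref{lem:lower} and~\ref{lem:pareto}.

\subsection{Repair checking}
In repair checking the input includes a consistent set, so coherence can be
enforced by conflicts between two clauses. These conflicts must not become
a source of hardness themselves. We achieve this by making the conflict
graph bipartite apart from one fact.

The schema of $F_\cB$ has the relations $\Lit^+$, $\Lit^-$, $\Cl^+$,
$\Cl^-$, and $\Flag$. The literal $x^\sigma$ is now the fact
$\Lit^\sigma(x)$. A clause of $\Omega$ whose literals all have the sign
$\sigma$ is a fact of $\Cl^\sigma$. Empty heads go to $\Cl^+$, and heads
with mixed signs are not represented. Every literal $x^\sigma$ also has a
\emph{guard}, an additional fact of $\Cl^\sigma$ that stands for the unit
clause $x^\sigma$. We call $g_2(e)$ and $g_3(e)$ the \emph{middle} clauses
of $e$; note that their signs are opposite. The conflicts of $F_\cB$ are
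the following pairs:
\begin{itemize}
\itemsep0pt
\item two complementary literals;
\item a clause or a guard, and one of its literals;
\item $q$ and any fact of $\Cl^+$ or $\Cl^-$;
\item the positive middle clause of $e$ and the negative middle clause of
  $e'$, if the labels of $e$ and $e'$ have the same key and different
  values.
\end{itemize}
They are expressed by finitely many two-atom constraints. Every consistent
set of clauses is coherent, because a live transition has middle clauses of
both signs. Every conflict that avoids $q$ joins the two \emph{sides}
$\Lit^+\cup\Cl^-$ and $\Lit^-\cup\Cl^+$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
  We first test that the given set $S$ is a repair. Call $Y\subseteq
  I\setminus S$ \emph{closed} if each fact of $S$ that has a neighbor in $Y$
  is dominated by a fact of $Y$. Since all conflicts are pairs, $S$ has an
  improvement if and only if there is a nonempty, consistent, closed set
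  $Y$. In particular the problem is in coNP.

  \emph{Sets without $q$.} If such a set $Y$ avoids $q$, then its
  restriction to one of the sides is nonempty and closed. Indeed, all
  neighbors in $Y$ of a fact of $S\setminus\{q\}$ lie on one side. So we can
  take the side of a fact of $Y$ dominating $q$ if there is one, and any
  side that meets $Y$ otherwise. Subsets of a side are consistent, and
  unions of closed sets are closed. We compute the largest closed subset
  of a side by starting with all its facts outside $S$ and repeatedly
  deleting a fact that has a neighbor in $S$ dominated by no remaining
  fact. Thus this case is decided in polynomial time.

  \emph{Sets with $q$.} Let $q\in I\setminus S$. A consistent set containing
  $q$ has no fact of $\Cl^+$ or $\Cl^-$. Call a literal of $I\setminus S$
  \emph{eligible} if its complement is outside $S$ or is dominated by it. A
  consistent set $Y\subseteq I\setminus S$ containing $q$ is closed if and
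  only if
  \begin{itemize}
  \itemsep0pt
  \item all its literals are eligible, and
  \item every fact of $\Cl^+$ or $\Cl^-$ in $S$ that $q$ does not dominate is
    dominated by one of its own literals that belongs to $Y$.
  \end{itemize}
  If one of the facts in the second condition is stray, there is no such
  $Y$. Otherwise we keep in each of them only the eligible literals that
  dominate it. The set $Y$ exists if and only if the resulting formula is
  satisfiable; from an assignment we take $q$ and the true eligible
  literals. Unless a guard has become empty, this formula is a clausal
  system, and its set of clauses is coherent because $S$ is consistent.
  Lemma~\ref{lem:core} gives the upper bound.

  \emph{Lower bound.} Let $\phi\in\cK$. Since $\phi$ is monotone, all clauses
  of $N_\phi$ are represented. Let $L$ contain both literals of each
  variable of $N_\phi$ and of one further variable. Let $S$ consist of
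  $N_\phi$ and the guards of $L$, and let $I=S\cup L\cup\{q\}$. Since
  $\Theta_\phi$ is a table, $S$ is consistent, and the guards make it
  maximal. Let $q$ dominate the guards, and let each literal dominate the
  clauses of $N_\phi$ in which it occurs. Because of the guards, every
  nonempty closed set contains $q$. A consistent set containing $q$ is
  closed exactly when its literals satisfy $N_\phi$. By
  Lemma~\ref{lem:Nphi}, $S$ is globally optimal if and only if $\phi$ is
  unsatisfiable.
\end{proof}

\section{Completion-optimal repairs}\label{sec:completion}
For completion optimality, chains of priorities act over long distances.
Choices in different blocks may be possible one by one and yet admit no
common ordering. We show that under $F_\cC$ all such long-distance
obstacles are found by a single acyclicity test that does not depend on the
choices. This is why $F_\cC$ omits the key~(5).

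Assume that $q\in I$. Call an ordering as in
Proposition~\ref{prop:known}(iii) \emph{good} if it leads to accepting $q$.
In a good ordering no $\Cl$-fact is accepted. Hence a $\Lit$- or
$\Tab$-fact is accepted if and only if it is the first of its block.
Moreover, each $\Cl$-fact before $q$ is a clause of $\Omega$ and is preceded
by an accepted literal of its own. If it is checked, it is also preceded
by its label, which is accepted.

Let $K$ be the least set that contains $q$, every fact dominating a member
of $K$, and the label of every checked clause in $K$. Let $\Gamma$ be the
directed graph on $I$ with an arc $y\to x$ whenever $y\succ x$ and, for each
checked $g\in K$ with label $\tau$, arcs from $\tau$ to $g$ and to all mates
of $\tau$. By induction, a good ordering places $K\setminus\{q\}$ before
$q$, and so it respects all arcs of $\Gamma$. We may therefore assume that
$K\subseteq I$, that $K$ has no stray $\Cl$-fact, and that $\Gamma$ is
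acyclic, since otherwise no ordering is good. Note that $K$ consists of $q$
and its ancestors in $\Gamma$.

Let $A\subseteq I$ be a set of literals with at most one in each block. A
\emph{witness} of a clause $g$ is a literal of $g$ that belongs to $A$ and
is not dominated by $g$.

\begin{lemma}\label{lem:completion}
  Under these assumptions, a good ordering exists if and only if some such
  set $A$ satisfies the following conditions:
  \begin{enumerate}
  \itemsep0pt
  \item[(a)] no member of $A$ is dominated by a mate, and no private member
    of $A$ is dominated by its clause;
  \item[(b)] every clause in $K$ has a witness;
  \item[(c)] every clause that dominates a member of $A$ has a witness and
    is not dominated by $q$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For the \emph{only if} part, let $A$ consist of the literals accepted
  before $q$, except the private ones dominated by their clause. Then (a)
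  holds. A clause $g$ as in (b) or (c) precedes $q$, so $q\not\succ g$. It is
  preceded by an accepted literal $\ell$ of its own, so $g\not\succ\ell$. By
  (S1), $\ell\in A$.

  For the \emph{if} part, let $R$ be the set of clauses to which (b) or (c)
  applies, and fix a witness $w(g)$ for each $g\in R$. By (a) and (S1), the
  checked members of $R$ lie in $K$. Hence we may delete from $A$ the
  labelled literals whose clause is not in $K$. Let $\Gamma'$ be $\Gamma$
  with the following \emph{added} arcs: from $w(g)$ to $g$ for each $g\in
  R$, and from each $\ell\in A$ to all its mates. No added arc ends in $A$.
  The predecessors of a literal $\ell\in A$ in $\Gamma'$ are as follows.
  \begin{itemize}
  \itemsep0pt
  \item If $\ell$ is private and unlabelled, it has none.
  \item If $\ell$ is labelled, its only possible predecessor is its label,
    which lies in $K$.
  \item If $\ell$ is not private, each predecessor is a clause $g\in R$ with
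    $g\succ\ell$. By (S2), $w(g)$ is the other literal of $g$ and is private
    and unlabelled. The neighbors of $g$ are $\ell$, $w(g)$, and $q$, so by
    (c) its only predecessor is $w(g)$.
  \end{itemize}

  We show that $\Gamma'$ is acyclic. By the list above, only labelled
  members of $A$ can lie on a cycle, and on the cycle each is preceded by
  its label. Take a cycle. Wherever it uses an added arc $w(g)\to g$,
  replace the segment $\tau\to w(g)\to g$ by the arc $\tau\to g$ of
  $\Gamma$. Since $\Gamma$ is acyclic, the result still uses an added arc.
  This arc leads from a labelled $\ell\in A$ to a mate $\ell'$.

  From $\ell'$ the cycle follows a path of $\Gamma$ to the label that
  precedes the source of the next added arc. This label is in $K$, so the
  whole path lies in $K$. The path must leave the block of $\ell$. No mate
  has an arc to $\ell$, and stray facts have no neighbors outside the
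  block. So the path leaves through the complement $\bar\ell$ of $\ell$. By
  (S3) it continues to the unchecked two-literal clause $g$ of $\bar\ell$,
  and thus $\bar\ell\succ g$ and $g\in K$. Since $\bar\ell\notin A$, the other
  literal of $g$ is its witness. Hence $g$ dominates neither of its
  literals, and the next vertex of the path is $q$. But then $\Gamma$ has a
  path from $q$ to an ancestor of $q$, a contradiction.

  Let $U$ consist of $q$ and its ancestors in $\Gamma'$. By the list above,
  $K\cup R\cup A$ is closed under predecessors, so it contains $U$. List
  $U$ in a topological order of $\Gamma'$, and then $I\setminus U$ in any
  order that respects $\succ$. The whole ordering respects $\succ$, and $q$
  is the last element of $U$. Every $\Cl$-fact $g\in U$ belongs to $R$. It is
  preceded by $w(g)$ and, if it is checked, by its label, and these facts
  are the first of their blocks. By induction along the ordering, they are
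  accepted and $g$ is rejected. Thus $q$ is accepted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
  Represent $A$ by giving a variable the value $+$ or $-$ if the
  corresponding literal is in $A$, and the value $0$ if neither is. The
  requirement $A\subseteq I$ and condition (a) are unary. For a clause $g$,
  conditions (b) and (c) involve only the variables of $g$, and given (a)
  they say nothing about checked clauses outside $K$. We obtain a system
  over the set of all unchecked clauses in $I$ and all checked clauses in
  $K$. This set is coherent, since two different labels of such clauses
  with the same key would form a cycle in $\Gamma$. The upper bound follows
  from Lemmas~\ref{lem:completion} and~\ref{lem:core}. The lower bound is
  Lemma~\ref{lem:lower}, and membership in coNP follows from
  Proposition~\ref{prop:known}(iii).
\end{proof}

\section{The tractability frontier}\label{sec:frontier}
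\subsection{Intermediate problems and undecidability}
The Exponential Time Hypothesis (ETH)~\cite{IP01} implies that 3SAT with
$m$ variables cannot be solved in time $2^{o(m)}$.

\begin{theorem}\label{thm:frontier}
  Let $\Pi_F$ be one of $\cD^\cP_{F,\neg q}$, $\cD^\cG_{F,\neg q}$,
  $\cD^\cC_{F,\neg q}$, and $\cU^\cP_F$, with $F$ ranging over the sets of
  keys and inequality-free constraints with at most three atoms. Or let
  $\Pi_F$ be $\cB^\cG_F$, with $F$ ranging over the sets of two-atom denial
  constraints.
  \begin{enumerate}
  \itemsep0pt
  \item[(i)] If $\mathrm{P}\neq\mathrm{NP}$, then for some $F$ the problem
    $\Pi_F$ is in coNP, is not in PTIME, and is not coNP-hard even under
    Turing reductions. For Pareto-optimal repairs, $F$ can be chosen so
    that moreover no ground query is coNP-hard.
  \item[(ii)] If $\mathrm{P}\neq\mathrm{NP}$, then neither the set of all
    $F$ with $\Pi_F$ in PTIME nor its complement is recursively enumerable.
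    The same holds for the set of all $F$ with $\Pi_F$ coNP-hard.
  \item[(iii)] For every integer $k\geq2$ there is an $F$ such that $\Pi_F$
    can be solved in time $2^{O(\log^k n)}$ but, under ETH, not in time
    $2^{o(\log^k n)}$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  For a hereditary class $\cK$ of monotone formulas, Theorem~\ref{thm:main}
  effectively gives an $F$ with $\Pi_F$ in coNP and
  $\SAT(\cK)\leq\Pi_F\leq\CSP(\cK)$. We also recall that a formula with $m$
  variables has an equisatisfiable monotone formula with $2m$ variables:
  replace $\neg x$ by a new variable $x'$ and add $x\lor x'$ and $\neg
  x\lor\neg x'$.

  Let $E\subseteq\mathbb N$ be decidable in polynomial time on unary inputs.
  Let $\cK_E$ consist of the monotone formulas that have no variables, or
  whose variables all lie in $\{1^n01^i\mid 1\leq i\leq n\}$ for a single
  $n\in E$. This class is hereditary. If $E$ is finite, then $\CSP(\cK_E)$ is
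  in PTIME. If $E$ is cofinite, then $\SAT(\cK_E)$ is NP-complete and $\Pi_F$
  is coNP-complete.

  (i) We choose $E$ by Ladner's delayed diagonalization~\cite{Lad75}. Put
  $f(0)=0$, and let $n\in E$ if and only if $f(n)$ is even. To compute
  $f(n+1)$, run $n$ steps of an exhaustive search through all strings.
  \begin{itemize}
  \itemsep0pt
  \item If $f(n)=2i$, search for an input on which the $i$-th polynomially
    clocked machine disagrees with $\SAT(\cK_E)$.
  \item If $f(n)=2i+1$, search for an input on which the $i$-th polynomially
    clocked oracle machine, with the oracle $\CSP(\cK_E)$, disagrees with
    3SAT.
  \end{itemize}
  Put $f(n+1)=f(n)+1$ if the search succeeds, and $f(n+1)=f(n)$ otherwise.
  In $n$ steps only variables of length at most $n$ are written, so only
  known values of $f$ are consulted. Hence $E$ is well defined and decidable
  in polynomial time on unary inputs.

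  If $f$ were eventually constant and even, the NP-complete problem
  $\SAT(\cK_E)$ would be in PTIME. If it were eventually constant and odd,
  3SAT would reduce to a problem in PTIME. So $f$ is unbounded. Therefore
  $\SAT(\cK_E)$ is not in PTIME, and $\CSP(\cK_E)$ is not NP-hard under
  Turing reductions. The statement on all ground queries follows from
  Theorem~\ref{thm:main}(i).

  (ii) For a Turing machine $T$, let $E$ be the set of all $n$ such that $T$
  halts on the empty input within $n$ steps. Then $\Pi_F$ is coNP-complete
  if $T$ halts, and is in PTIME otherwise. Taking the complement of $E$
  exchanges the two outcomes.

  (iii) Let $\cK$ consist of the monotone formulas in which every variable
  has length at least $2^{\lceil m^{1/k}\rceil}$, where $m$ is the number of
  variables. This class is hereditary. A member of size $n$ has $O(\log^k
  n)$ variables, so exhaustive search for $\CSP(\cK)$ gives the upper bound.
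  Conversely, by making a formula with $m$ variables monotone and renaming
  its variables we obtain a member of $\cK$ of size $2^{O(m^{1/k})}$. A
  faster algorithm for $\Pi_F$ would thus solve 3SAT in time $2^{o(m)}$.
\end{proof}

\subsection{One set of constraints}
The class $\cK$ can be moved from the constraints into the query.

\begin{theorem}\label{thm:fixed}
  There is a set $F^*$ of keys and inequality-free constraints with at most
  three atoms that has the following property. From a polynomial-time
  program deciding a hereditary class $\cK$ one can compute a ground query
  $Q$ with $\cD^\cP_{F^*,Q}=\cD^\cG_{F^*,Q}\equiv\SAT(\cK)$. Consequently, if
  $\mathrm{P}\neq\mathrm{NP}$, then for these two families some ground query
  is neither in PTIME nor coNP-hard under $F^*$, and it is undecidable
  whether a given ground query is in PTIME under $F^*$.
\end{theorem}
\begin{proof}
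  Change step~3 of the machines. The word $u$ must now consist of a program
  $\pi$, a separator, and a formula $\phi$, and the test $\phi\in\cK$ is
  replaced by simulating $\pi$ on $\phi$. Let $F^*$ be the set $F_\cG$ for
  these machines.

  Given a program $\pi$ for $\cK$, name the words as in the proof of
  Lemma~\ref{lem:wires}(ii). Let $\Theta_\pi$ be the finite table of the
  entries used to push the markers and to read $\pi$ and the separator.
  Every wire over a table containing $\Theta_\pi$ reads the program $\pi$, so
  Lemma~\ref{lem:wires}(i) holds for such tables.
  Lemma~\ref{lem:wires}(ii) holds with a table containing $\Theta_\pi$. Put
  \[
  Q=\neg\Big(q\land\bigwedge_{\tau\in\Theta_\pi}\Tab(\tau)\Big).
  \]
  A repair falsifying $Q$ contains $q$, so the two problems coincide by
  Lemma~\ref{lem:global}. The repairs of $I_\phi$ that contain $q$ contain
  the whole table, so Lemma~\ref{lem:lower} gives the lower bound. For the
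  upper bound let $A=\Theta_\pi\cup\{q\}$. If $A\not\subseteq I$, then $Q$
  holds in all repairs. Otherwise we follow the proof of
  Lemma~\ref{lem:pareto}. The labels of the active checked clauses are
  allowed, so they form a table together with $\Theta_\pi$, and we use this
  table in the proof of Lemma~\ref{lem:core}. The consequences are obtained
  with the classes $\cK_E$ above.
\end{proof}

\subsection{A limit on simulation}\label{sec:limit}
One may ask whether Theorem~\ref{thm:main}(i) extends from hereditary
classes to all problems in coNP. The next result indicates that it does
not.

\begin{proposition}\label{prop:search}
  Let $F$ be any set of denial constraints and $Q$ any closed first-order
  query. With an oracle for $\cD^\cP_{F,Q}$, one can find in polynomial time
  a Pareto-optimal repair falsifying $Q$ whenever there is one.
  Consequently, if $\cD^\cP_{F,Q}\equiv L$ for some
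  $L\subseteq\{0^{2^k}\mid k\in\mathbb N\}$, then $L$ is in PTIME.
\end{proposition}
\begin{proof}
  Fix an ordering of $I$ that respects $\succ$. Consider in turn all pairs
  of neighbors $(x,y)$ with $x$ before $y$, and add $x\succ y$ if some
  Pareto-optimal repair still falsifies $Q$ afterwards. Let $S$ be such a
  repair for the final priority. It is Pareto optimal for the earlier
  priorities as well.

  Adding $x\succ y$ can unblock only $x$. So if a pair $(x,y)$ was refused,
  then $x\notin S$. Every other fact $x$ dominates all its later neighbors.
  By Proposition~\ref{prop:known}(ii), such a fact is outside $S$ if and only
  if it forms a conflict with earlier members of $S$. Thus $S$ can be
  computed in one pass.

  For the second claim we argue as in~\cite{BG94}. On an input of size $n$,
  the search can ask $L$ about only $O(\log n)$ different strings $0^{2^k}$.
  We try all possible answers and verify each resulting set. This places
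  $\cD^\cP_{F,Q}$, and hence $L$, in PTIME.
\end{proof}

By padding, coNP contains such a language $L$ outside PTIME unless
deterministic and nondeterministic time $2^{O(2^n)}$ coincide.

\section{Related work}\label{sec:related}
The three families of repairs, their characterizations in
Proposition~\ref{prop:known}, and the first complexity bounds are due to
Staworko, Chomicki, and Marcinkowski~\cite{SCM12}. Their coNP-hardness
proof already lets the facts representing clauses dominate the query fact,
and Lemma~\ref{lem:lower} uses this idea. What is new here is the routing
of literals through wires and the upper bounds that it makes possible.

The closest results are the two dichotomies for FDs. In~\cite{FKK15},
Fagin et al.\ show that globally-optimal repair checking is in PTIME if the
FDs of each relation are equivalent to one FD or to two keys, and is
coNP-complete otherwise. In~\cite{KLP17}, Kimelfeld et al.\ show that
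uniqueness of the Pareto-optimal repair is in PTIME if the FDs of each
relation are equivalent to one FD, and is coNP-complete otherwise. They
also prove that uniqueness of the completion-optimal repair is in PTIME for
all denial constraints, so Theorem~\ref{thm:frontier} has no counterpart
for that problem. Bienvenu and Bourgaux extend preferred repairs to
ontologies~\cite{BB20} and to universal constraints~\cite{BB23}. Their
complexity bounds concern whole constraint languages.

Without priorities, classification becomes interesting only for queries
with quantifiers. Koutris and Wijsen~\cite{KW15} classify self-join-free
conjunctive queries under primary keys. Fontaine~\cite{Fon15} shows that a
dichotomy for unions of conjunctive queries would imply the dichotomy for
conservative constraint satisfaction. That result makes a dichotomy
difficult to prove but does not exclude one.

Dichotomies have been refuted for other formalisms. Feder and
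Vardi~\cite{FV98} do so for monotone monadic SNP with inequality. Lutz and
Wolter~\cite{LW17} do so for ontologies with functional roles, for which
they also prove that tractability is undecidable. Both proofs capture every
problem in NP or coNP and then apply Ladner's theorem. By
Proposition~\ref{prop:search}, this route is unlikely to be available for
Pareto-optimal repairs. Closer in spirit is the work of Hernich et
al.~\cite{HLPW20}, who adapt Ladner's argument to inputs that may prescribe
parts of a computation. Our representation of stacks by canonical names is
the classical programming technique of hash consing.

\section{Conclusions and future work}\label{sec:future}
We have shown that preferred repairs under a fixed set of denial
constraints can reproduce the complexity of satisfiability on any
hereditary class. Unless $\mathrm{P}=\mathrm{NP}$, none of the five problems
in Figure~\ref{fig:summary} has a PTIME versus coNP-hard dichotomy or a
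decidable tractability criterion. Except in the case of uniqueness, our
lower bounds use priorities with no chain $x\succ y\succ z$. So for the
other four problems the results persist if priorities are required to be
transitive.

\begin{figure}[htb]
\centering\small
\begin{tabular}{|l|c|l|}
\hline
Problem & Atoms & Complexity realized\\
\hline\hline
$\cP$-preferred answer to $\neg q$ & 3 & $\equiv\SAT(\cK)$\\
$\cG$-preferred answer to $\neg q$ & 3 & $\equiv\SAT(\cK)$\\
$\cC$-preferred answer to $\neg q$ & 3 & between $\SAT(\cK)$ and $\CSP(\cK)$\\
Unique Pareto-optimal repair & 3 & $\equiv\SAT(\cK)$\\
Globally-optimal repair checking & 2 & $\equiv\SAT(\cK)$, for monotone formulas\\
\hline
\end{tabular}
\caption{\label{fig:summary}The simulations, for a hereditary class $\cK$.}
\end{figure}

Several questions remain. For repair checking, two atoms are the least
possible, since one-atom constraints leave a single repair. For query
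answering we do not know whether two-atom constraints admit a dichotomy.
Our constructions use constants and wide relations, so binary relations, as
in DL-Lite, are another candidate for a complete classification. Finally,
we have bounded the complexity of \emph{all} ground queries under one set
of constraints only for Pareto-optimal repairs. We leave open whether this
can be done for the other two families.

\end{document}
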